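\documentclass{article}
\usepackage[a4paper,left=80pt,right=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rh}{\widehat{\mathcal{R}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regularized least squares learning with infinite-variance noise\\
is minimax optimal down to a critical moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

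\begin{document}
\maketitle

\begin{abstract}
This paper determines how few moments of the noise can suffice for
norm-regularized least squares to be minimax optimal. If the unit ball has
entropy exponent $\gamma$ and the dual norm has Rademacher type $u/(u-1)$, the
critical order is
\[
 q_\star=1+\frac{1}{1+\gamma(1-2/u)} .
\]
It equals $2$ for Hilbert norms and is smaller than $2$ whenever $u>2$. With
Sobolev and H\"older norms, the unmodified square loss attains the
infinite-variance minimax rate down to and including $q_\star$, without
logarithmic factors. On the same classes, kernel ridge regression and all other
linear estimators lose a power of the sample size for every order below $2$.
Conversely, under a mild continuity condition, least squares over any ball with
parameters $(\gamma,u)$ is suboptimal below $q_\star$. For Sobolev norms we also
find the exact order of the error at all high confidence levels. The proofs rest
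on a local type inequality in which each observation is smoothed at a resolution
that depends on the size of its noise.\\
\textbf{Keywords.} Nonparametric regression $\bullet$ infinite variance
$\bullet$ Banach space regularization\\
\textbf{2020 Mathematics Subject Classification.} 62G08 $\bullet$ 62G35
$\bullet$ 46B09
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with
$X\sim\pi$ and
\[
 Y=f_\star(X)+\epsilon,\qquad \E[\epsilon\mid X]=0 .
\]
Write $\Rh(f):=\frac1n\sum_i(Y_i-f(X_i))^2$. For a Banach space $\B$ of
functions with unit ball $U$, we study the \emph{penalized} and the
\emph{constrained least squares estimates}
\begin{equation}\label{eq:est}
 \fh_\alpha\in\argmin_{f\in\B}\ \Rh(f)+\alpha\norm{f}_\B^2,
 \qquad
 \fh_U\in\argmin_{f\in U}\ \Rh(f),
\end{equation}
and measure their error in $L^2(\pi)$. When $\B$ is a reproducing kernel Hilbert
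space, $\fh_\alpha$ is kernel ridge regression. Mollenhauer, M\"ucke, Meunier
and Gretton \cite{MMMG} proved that it keeps its optimal rates if the noise has
only three conditional moments. They expect any order above two to suffice, and
recommend a different loss below two. Their result raises the question of how
much robustness the regularizer alone can supply. We show that the barrier at
two moments belongs to the Hilbert norm rather than to the square loss, and we
locate the barrier for other norms.

\paragraph{Infinite-variance noise.}
We assume that $\E[|\epsilon|^q\mid X]$ is bounded for some $q\in(1,2]$, and
write $q':=q/(q-1)$. The expected square loss may then be infinite. For bounded
$f$ and $f_\star$, the excess risk
$\E[(Y-f(X))^2-(Y-f_\star(X))^2]=\norm{f-f_\star}_{L^2(\pi)}^2$ is nevertheless
well defined. On a bounded class whose metric entropy at scale $z$ is of order
$z^{-\gamma}$, robust procedures achieve the error
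\begin{equation}\label{eq:minimax}
 n^{-1/(q'+\gamma)} .
\end{equation}
This is the minimax rate for smoothness $s$ in dimension $d$, where
$\gamma=d/s$. Both facts follow from standard arguments, which we include.

\paragraph{Prior work: multiplier inequalities.}
For $\gamma<2$ and noise independent of $X$ with a finite $L^{q,1}$ norm, Han and
Wellner \cite{HW} bound the error of least squares by $n^{-1/(2q')}$ when
$q\le2$. Kuchibhotla and Patra \cite{KP} treat dependent noise with $q\ge2$. They
exploit a local envelope condition: functions of the class within $L^2$ distance
$t$ of $f_\star$ are uniformly within $O(t^a)$ of it. The best general bound we
know of for $q<2$ is due to Ding, Li and Xue \cite{DLX}. Up to logarithms, its
heavy-tail term is $n^{-1/((2-a)q'+a\gamma)}$, which is polynomially larger than
\eqref{eq:minimax} whenever $q'>\gamma$ and $a<1$.

\paragraph{Overview of contributions.}
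We add one geometric parameter to the analysis, the exponent $u\in[2,\infty]$ for
which $\B^*$ has type $u'=u/(u-1)$. One has $u=2$ for Hilbert spaces, $u=r$ for
the Sobolev space $W^{s,r}$ with $r\ge2$, and $u=\infty$ is valid for every norm.
The \emph{critical moment} is
\begin{equation}\label{eq:qstar}
 q_\star:=1+\frac{1}{1+\gamma(1-2/u)} .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item Under a type condition and an embedding inequality, both estimates in
\eqref{eq:est} attain \eqref{eq:minimax} for all $q\in[q_\star,2]$ with
$q'>\gamma$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}).
\item For Sobolev and H\"older norms our bound is exact up to constants, jointly
in the sample size and the confidence level, on both sides of $q_\star$. No
data-driven choice of $\alpha$ improves it. All linear estimators are suboptimal
for $q<2$ (Theorem~\ref{thm:sobolev}).
\item No other norm with the same $(\gamma,u)$ has a lower threshold. For
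$q<q_\star$, the constrained estimate is suboptimal for every such norm that
satisfies a mild continuity condition (Theorem~\ref{thm:universal}).
\end{enumerate}
For example, take Lipschitz regression on $[0,1]$ with $q=3/2$. The bounds of
\cite{HW} and \cite{DLX} are $n^{-1/6}$ and $n^{-3/14}$, and no linear estimator
beats $n^{-2/9}$. We show that least squares attains the minimax rate $n^{-1/4}$,
and that it ceases to be minimax for every $q<3/2$.

\paragraph{Practical implications, future work and limitations.}
The estimate $\fh_U$ solves one convex program and uses no truncation. It needs
no knowledge of $q$ or of the noise level, although the optimal rate depends on
$q$. Its robustness comes from nonlinearity. A linear method answers an outlier
of size $M$ with a bump of fixed width, whose squared $L^2$ norm grows like
$M^2$. A H\"older constraint forces the bump to widen as it rises, and the growth
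drops to $M^{q_\star}$.

Our optimality statements refer to the full moment class, which contains skewed
and covariate-dependent noise. They also take the ball of the regularizing norm
as the model for $f_\star$, and this ball shrinks as $r$ increases. The upper
bound uses an embedding inequality, which in the Hilbert case is stronger than
the eigenvalue decay assumed in \cite{MMMG}. The obstruction for general norms is
proved for the constrained estimate and along a subsequence of sample sizes. We
do not treat the range $q'\le\gamma$, which is empty if $\gamma<2$.

\paragraph{Other related work.}
Known optimal procedures for $q<2$ abandon plain least squares. They include
median-of-means estimates \cite{BCL,DLLO}, Huber regression \cite{SZF}, residual
pruning for linear models \cite{TLSJ} and estimates built from tests \cite{BM}.
The approach of \cite{MMMG} has been extended to random features in \cite{Wang}.
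Embedding inequalities are a standard tool in kernel regression \cite{SHS,FS}.
Under Gaussian noise, linear estimators are suboptimal on Sobolev-type balls with
$r<2$ because the signal can be spatially inhomogeneous \cite{DJ}. Our separation
occurs for $r>2$ and is caused by the inhomogeneity of the noise. On the technical
side, we adapt the argument showing that type is preserved by real interpolation
\cite{Beauzamy}, and we use the link between type and shattering \cite{MS}
together with the entropy theorem of Rudelson and Vershynin \cite{RV}.

\paragraph{Structure of this paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:upper} gives the
upper bounds and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:type} presents the local type inequality. The main results are
proved in Appendix~\ref{app:proofs}, the inequality in Appendix~\ref{app:conc},
and standard facts are collected in Appendix~\ref{app:misc}.

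\section{Preliminaries}\label{sec:prelim}

For functions, $\norm{\cdot}_2$ and $\langle\cdot,\cdot\rangle$ refer to
$L^2(\pi)$, and $\norm{\cdot}_\infty$ is the supremum norm. For a vector $m$,
$|m|_q$ is its $\ell^q$ norm. A prime on an exponent denotes its conjugate, and
$e_1,e_2,\dots$ are independent uniform signs. Empirical and population averages
are written $P_n$ and $P$. The logarithm of the covering number of a class $F$ at
radius $z$ in $L^p(\mu)$ is $H(F,L^p(\mu),z)$. Constants $c,C>0$ may change from
line to line and never depend on $n$, $\delta$ or $\alpha$.

\subsection{The regularizing norm}

Throughout, $\B$ is a Banach space of measurable functions on a measurable space
$\mathcal X$. It is separable in the supremum norm, which makes all suprema below
measurable, and it satisfies $\norm f_\infty\le\kappa\norm f_\B$. We set
\[
 U_t:=\{f\in\B:\ \norm f_\B\le1,\ \norm f_2\le t\},\qquad t>0 .
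\]
We assume that the minimizers in \eqref{eq:est} exist, as they do for the usual
Sobolev and H\"older norms. All results hold for every measurable selection. We
put $\fh_\infty:=0$.

\begin{assumption}[Type condition]
For some $u\in[2,\infty]$ and $T>0$, all $\ell_1,\dots,\ell_k\in\B^*$ satisfy
\begin{equation}\label{TYP}\tag{TYP}
 \E\Big\lVert\sum_i e_i\ell_i\Big\rVert_{\B^*}
 \le T\Big(\sum_i\norm{\ell_i}_{\B^*}^{u'}\Big)^{1/u'} .
\end{equation}
\end{assumption}
For $u=\infty$ this is the triangle inequality.

\begin{assumption}[Embedding condition]
For some $a\in(0,1)$, all $f\in\B$ and all $x\in\mathcal X$,
\begin{equation}\label{EMB}\tag{EMB}
 |f(x)|\le\kappa\,\norm f_2^{a}\,\norm f_\B^{1-a}.
\end{equation}
\end{assumption}

\paragraph{Exponents.}
To $(a,u)$ we associate $\rho$ and $\gamma$ by
\begin{equation}\label{eq:exp}
 \frac1\rho=\frac a2+\frac{1-a}{u},\quad \gamma=(1-a)\rho;
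 \qquad\text{equivalently}\qquad
 \rho=2+\gamma\Big(1-\frac2u\Big),\quad a=1-\frac\gamma\rho .
\end{equation}
For fixed $u$, the map $a\mapsto\gamma$ is a decreasing bijection from $(0,1)$ to
$(0,u)$. The critical moment \eqref{eq:qstar} is $q_\star=\rho'$, so
$q\ge q_\star$ means $q'\le\rho$. No separate capacity assumption is needed for
the upper bounds, because \eqref{TYP} and \eqref{EMB} imply
$H(U,L^2(\pi),z)\le Cz^{-\gamma}$ (Lemma~\ref{lem:entropy}).

\subsection{Distributional assumptions}

\begin{assumption}[Moment condition]
We have $f_\star\in L^2(\pi)$ and, for some $q\in(1,2]$ and $\sigma>0$,
\begin{equation}\label{MOM}\tag{MOM}
 \E[\epsilon\mid X]=0,\qquad \E[|\epsilon|^q\mid X]\le\sigma^q
 \qquad\text{almost surely.}
\end{equation}
\end{assumption}

Let $\mathcal P_q$ be the set of laws with $X\sim\pi$, $f_\star\in U$ and
\eqref{MOM} for $\sigma=1$. The \emph{worst-case quantile} of an estimate
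$\tilde f$ is
\[
 \Q_{n,\delta}(\tilde f):=\inf\Big\{t>0:\
 \sup_{\mathcal P_q}\P\big[\norm{\tilde f-f_\star}_2>t\big]\le\delta\Big\}.
\]
We call $\tilde f$ \emph{minimax optimal} if, for every fixed
$\delta\in(0,1/32]$, this quantity stays within a constant factor of its infimum
over all estimates as $n\to\infty$.

\section{Excess risk bound}\label{sec:upper}

The role of the effective dimension is played by $N_\alpha:=\alpha^{-\gamma/2}$.
Define
\begin{equation}\label{eq:eta}
 \eta(\delta,n,\alpha):=\Big(\frac{N_\alpha}{n}\Big)^{1/q'}
 +N_\alpha^{1/\rho}\Big(\frac{1}{\delta n^{q-1}}\Big)^{1/q}.
\end{equation}

\begin{theorem}[Main excess risk bound]\label{thm:upper}
Assume \eqref{TYP}, \eqref{EMB} and \eqref{MOM} with $q'>\gamma$. There are
$c,C>0$, depending only on $a,u,q,\kappa,T$, with the following property. Let
$\alpha\in(0,1]$ and $\delta\in(0,1)$ satisfy
$N_\alpha^{1/\rho}\eta(\delta,n,\alpha)\le c$. Then for every $g\in\B$, with
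confidence $1-\delta$,
\[
 \norm{\fh_\alpha-f_\star}_2\le
 C\big(\norm{g-f_\star}_2+\sqrt\alpha\,\norm g_\B+\sigma\,\eta(\delta,n,\alpha)\big).
\]
If $f_\star\in U$, then with confidence $1-\delta$,
\[
 \norm{\fh_U-f_\star}_2\le C\big(\sqrt\alpha+\sigma\,\eta(\delta,n,\alpha)\big).
\]
\end{theorem}

The first bound allows $f_\star\notin\B$. The second also holds for least squares
over any subset of $U$ that contains $f_\star$, so shape constraints may be added.

The first term of \eqref{eq:eta} is the optimal error for $N_\alpha$ parameters
under \eqref{MOM}. The second is the effect of the largest outlier. For a Hilbert
norm $\rho=2$, and the second term dominates for every $q<2$. A larger $u$ gives a
larger $\rho$ and suppresses it. Balancing $\eta$ against $\sqrt\alpha$ leads to
\begin{equation}\label{eq:theta}
 \vartheta(n,\delta):=n^{-\frac1{q'+\gamma}}
 +\Big(\frac1{\delta n^{q-1}}\Big)^{\frac1{q(2-a)}} .
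\end{equation}

\begin{corollary}[Convergence rates]\label{cor:rates}
Assume \eqref{TYP}, \eqref{EMB} and \eqref{MOM} with $q'>\gamma$, and let
$f_\star\in U$. For all $n$ and $\delta\in(0,1)$, with confidence $1-\delta$,
\[
 \norm{\fh_U-f_\star}_2\le C(1+\sigma)\min\{1,\vartheta(n,\delta)\}.
\]
For a suitable constant $L$, the same bound holds for $\fh_\alpha$ with
$\alpha=L^2\vartheta(n,\delta)^2$ if this number is at most one, and
$\alpha=\infty$ otherwise.
\end{corollary}

\paragraph{Confidence regimes.}
The first term of \eqref{eq:theta} is the larger one exactly when
\[
 \delta\ge\bar\delta(n):=n^{-\frac{\gamma}{q'+\gamma}\left(\frac q{q_\star}-1\right)} .
\]
For $q>q_\star$, the rate \eqref{eq:minimax} therefore holds with a polynomially
small failure probability. For $q=q_\star$ it holds at every fixed confidence
level. For $q<q_\star$ the bound at fixed confidence is the slower rate
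$n^{-1/(q'(2-a))}$.

\begin{remark}[Mean squared error]
If $u=\infty$, then $q_\star=2/(2-a)$. For $q>q_\star$ the function
$\vartheta(n,\cdot)$ is square integrable on $(0,1)$. Integrating the quantile
bound gives $\E\norm{\fh_U-f_\star}_2^2\le C(1+\sigma)^2n^{-2/(q'+\gamma)}$, even
though the noise may have infinite variance.
\end{remark}

\section{Lower bounds and optimal rates}\label{sec:lower}

\subsection{Sobolev and H\"older norms}

Let $\pi$ be uniform on $[0,1]^d$, let $2\le r\le\infty$ and $s>d/r$. Let
$\B=W^{s,r}$ be the Sobolev--Slobodeckij space, with any equivalent norm. For
$r=\infty$ this means the H\"older space $C^{k,s-k}$ with $k=\lceil s\rceil-1$. By
Lemma~\ref{lem:sobolev}, \eqref{TYP} and \eqref{EMB} hold with
\begin{equation}\label{eq:sobexp}
 u=r,\quad a=\frac{s-d/r}{s-d/r+d/2},\qquad\text{so that}\qquad
 \gamma=\frac ds,\quad q_\star=\frac{2s+d-2d/r}{s+d-2d/r}.
\end{equation}
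An estimate is \emph{linear} if it has the form $\sum_iY_iw_i$, where
$w_i\in L^2(\pi)$ depends only on $X_1,\dots,X_n$. This covers ridge regression
and all spectral methods, with any kernel and any tuning that does not use the
responses.

\begin{theorem}[Exact rates]\label{thm:sobolev}
Let $q\in(1,2]$ with $q'>d/s$. For all $n\ge2$ and $\delta\in(0,1/32]$ the
following hold.
\begin{enumerate}[label=(\roman*)]
\item Every estimate satisfies $\Q_{n,\delta}(\tilde f)\ge c\,n^{-1/(q'+\gamma)}$.
\item Every linear estimate satisfies
$\Q_{n,\delta}(\tilde f)\ge c\,n^{-1/(q'+\gamma q'/2)}$.
\item We have
\[
 c\min\{1,\vartheta(n,\delta)\}\le\Q_{n,\delta}(\fh_U)\le C\min\{1,\vartheta(n,\delta)\}.
\]
The same two bounds hold for $\inf_{\hat\alpha}\Q_{n,\delta}(\fh_{\hat\alpha})$,
where $\hat\alpha\in(0,\infty]$ ranges over all data-dependent parameter choice
rules.
\end{enumerate}
In particular, least squares is minimax optimal if and only if $q\ge q_\star$,
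and no linear estimate is minimax optimal for $q<2$.
\end{theorem}

The theorem does not require $s>d/2$. For instance, Lipschitz least squares is
minimax optimal in every dimension $d\ge2$ for
$\frac{d+2}{d+1}\le q<\frac d{d-1}$.

\subsection{General norms}

One might hope to lower the threshold with a better designed norm. The next result
rules this out. It does not assume \eqref{EMB}. Denote the \emph{local envelope}
by $\Phi_x(t):=\sup_{f\in U_t}f(x)$.

\begin{assumption}[Entropy and continuity]
For some $\gamma\in(0,u)$, some $c_0,C_0>0$ and all small $z>0$,
\begin{equation}\label{ENT}\tag{ENT}
 H(U,L^1(\pi),z)\ge c_0z^{-\gamma},\qquad H(U,L^2(\pi),z)\le C_0z^{-\gamma}.
\end{equation}
Moreover,
\begin{equation}\label{CON}\tag{CON}
 \lim_{t\to0}\Phi_x(t)=0\qquad\text{for $\pi$-almost every }x .
\end{equation}
\end{assumption}

Condition \eqref{ENT} says that the entropy exponent is exactly $\gamma$.
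Condition \eqref{CON} excludes spikes of fixed height and vanishing $L^2$ norm,
which could absorb outliers. It holds whenever $U$ is equicontinuous on a
separable metric space.

\begin{theorem}[Universal obstruction]\label{thm:universal}
Assume \eqref{TYP}, \eqref{ENT} and \eqref{CON}. Define $a$ from $(\gamma,u)$ by
\eqref{eq:exp}, and fix $q\in(1,2]$ and $\delta\in(0,1/6]$.
\begin{enumerate}[label=(\roman*)]
\item Some estimate satisfies $\Q_{n,\delta}(\tilde f)=O(n^{-1/(q'+\gamma)})$.
\item For every $\beta>\frac1{q'(2-a)}$, we have
$\Q_{n,\delta}(\fh_U)\ge n^{-\beta}$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

By \eqref{eq:exp}, the inequality $q'(2-a)>q'+\gamma$ is equivalent to $q<q_\star$.
The two theorems and Lemma~\ref{lem:sobolev} thus answer the question of the
introduction.

\begin{corollary}[Critical moment]
Fix $u\in[2,\infty]$ and $\gamma\in(0,u)$. The smallest $q\in(1,2]$ for which
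$\fh_U$ is minimax optimal in some space satisfying \eqref{TYP}, \eqref{ENT} and
\eqref{CON} is $q_\star$. It is attained by $W^{d/\gamma,u}$.
\end{corollary}

Taking $u=\infty$ removes the type condition. Hence no norm satisfying \eqref{ENT}
and \eqref{CON} makes $\fh_U$ optimal below $(\gamma+2)/(\gamma+1)$ moments, and
H\"older norms reach this limit.

\section{A local type inequality}\label{sec:type}

The following bound drives Section~\ref{sec:upper}. It holds for arbitrary points
and weights.

\begin{proposition}[Local type inequality]\label{prop:type}
Assume \eqref{TYP} and \eqref{EMB}, and let $q\in(1,2]$ with $q'>\gamma$. Let
$t\in(0,1]$ and $N:=t^{-\gamma}$. For all $x_1,\dots,x_n\in\mathcal X$ and
$m\in\mathbb R^n$,
\[
 \E\sup_{f\in U_t}\Big|\sum_{i=1}^ne_im_if(x_i)\Big|
 \le C\,t\,\big(N^{1/q'}+N^{1/\rho}\big)\,|m|_q .
\]
\end{proposition}

The decisive case is $q=q_\star$. We split each evaluation functional into an
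$L^2$ part and a $\B^*$ part, at the scale
\[
 \lambda_i=t\,\big(|m_i|/|m|_{q_\star}\big)^{q_\star(1/2-1/u)} .
\]
For $u=2$ all these scales coincide, as in the operator analysis of ridge
regression. For $u>2$, observations with larger weights are smoothed more
coarsely.

\begin{corollary}[Confidence bound]\label{cor:conf}
Under the same assumptions, let $\alpha\in(0,1]$, $\delta\in(0,1)$ and
\[
 \norm f_{(\alpha)}^2:=\norm f_2^2+\alpha\norm f_\B^2,\qquad
 V:=\{f\in\B:\norm f_{(\alpha)}\le1\}.
\]
Let $(X_i,W_i)$ be independent copies of $(X,W)$, where $X\sim\pi$ and
$\E|W|^q<\infty$. With confidence $1-\delta$,
\begin{align*}
 Z_W&:=\sup_{f\in V}|(P_n-P)(Wf)|\le C\,\eta(\delta,n,\alpha)\,(\E|W|^q)^{1/q},\\
 Z_0&:=\sup_{f\in V}|(P_n-P)f^2|\le C\,N_\alpha^{1/\rho}\,\eta(\delta,n,\alpha).
\end{align*}
\end{corollary}

\paragraph{Sharpness of the inequality.}
Both terms in Proposition~\ref{prop:type} are needed for $W^{s,r}$. A single
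nonzero weight and a bump of height of order $t^a=tN^{1/\rho}$ produce the second.
About $N$ equal weights on a grid, with bumps of height of order $t$ and arbitrary
signs, produce the first.

\begin{thebibliography}{99}\small
\bibitem{MMMG} M. Mollenhauer, N. M\"ucke, D. Meunier and A. Gretton. Regularized
least squares learning with heavy-tailed noise is minimax optimal.
arXiv:2505.14214, 2025.
\bibitem{HW} Q. Han and J. A. Wellner. Convergence rates of least squares
regression estimators with heavy-tailed errors. \emph{Ann. Statist.} 47, 2019.
\bibitem{KP} A. K. Kuchibhotla and R. K. Patra. On least squares estimation under
heteroscedastic and heavy-tailed errors. \emph{Ann. Statist.} 50, 2022.
\bibitem{DLX} Y. Ding, R. Li and L. Xue. New empirical process tools and their
applications to robust deep ReLU networks and phase transitions for nonparametric
regression. arXiv:2511.15841, 2025.
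\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail.
\emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{DLLO} L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian
mean estimators. \emph{Ann. Statist.} 44, 2016.
\bibitem{SZF} Q. Sun, W.-X. Zhou and J. Fan. Adaptive Huber regression.
\emph{J. Amer. Statist. Assoc.} 115, 2020.
\bibitem{TLSJ} A. Tajdini, J. C. H. Lee, J. Scarlett and K. Jamieson. Optimal
linear regression without a variance. arXiv:2611.27983, 2026.
\bibitem{BM} Y. Baraud and G. Maillard. Estimating a regression function under
possible heteroscedastic and heavy-tailed errors. Application to shape-restricted
regression. arXiv:2506.00852, 2025.
\bibitem{Wang} C. Wang. On the optimality of random features under general
conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized
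least squares regression. \emph{COLT}, 2009.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for
regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet
shrinkage. \emph{Ann. Statist.} 26, 1998.
\bibitem{Beauzamy} B. Beauzamy. \emph{Espaces d'interpolation r\'eels: topologie
et g\'eom\'etrie}. Lecture Notes in Math. 666, Springer, 1978.
\bibitem{MS} S. Mendelson and G. Schechtman. The shattering dimension of sets of
linear functionals. \emph{Ann. Probab.} 32, 2004.
\bibitem{RV} M. Rudelson and R. Vershynin. Combinatorics of random processes and
sections of convex bodies. \emph{Ann. of Math.} 164, 2006.
\bibitem{Daniels} H. E. Daniels. The statistical theory of the strength of bundles
of threads I. \emph{Proc. Roy. Soc. London A} 183, 1945.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax
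rates of convergence. \emph{Ann. Statist.} 27, 1999.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.
\bibitem{deA} A. de Acosta. Inequalities for $B$-valued random vectors with
applications to the strong law of large numbers. \emph{Ann. Probab.} 9, 1981.
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute
moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36,
1965.
\bibitem{DS} T. Dupont and R. Scott. Polynomial approximation of functions in
Sobolev spaces. \emph{Math. Comp.} 34, 1980.
\end{thebibliography}

\appendix
\part*{Appendices}

Appendices~\ref{app:conc} and~\ref{app:misc} do not depend on
Appendix~\ref{app:proofs}. We use symmetrization, the contraction inequalities and
Dudley's entropy bound in their standard forms \cite{LT}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

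Write $\eta=\eta(\delta,n,\alpha)$. Apply Corollary~\ref{cor:conf} to
$W:=Y-g(X)$, for which $(\E|W|^q)^{1/q}\le\sigma+\norm{g-f_\star}_2$ since $q\le2$.
We work on the resulting event. For $c$ small enough, $\eta\le1$ and $Z_0\le1/2$.
By homogeneity, every $f\in\B$ then satisfies
\begin{equation}\label{eq:iso}
 \tfrac12\norm f_{(\alpha)}^2\le P_nf^2+\alpha\norm f_\B^2,\qquad
 P_n(Wf)\le\big(Z_W+\norm{g-f_\star}_2\big)\norm f_{(\alpha)} .
\end{equation}
The second inequality uses $P(Wf)=\langle f_\star-g,f\rangle$.

\paragraph{The penalized estimate.}
Let $\Delta:=\fh_\alpha-g$. Comparing the objective at $\fh_\alpha$ and at $g$
gives
$P_n\Delta^2+\alpha\norm{\fh_\alpha}_\B^2\le2P_n(W\Delta)+\alpha\norm g_\B^2$.
Since $\norm\Delta_\B^2\le2\norm{\fh_\alpha}_\B^2+2\norm g_\B^2$, we obtain from
\eqref{eq:iso} that
\[
 \tfrac12\norm\Delta_{(\alpha)}^2
 \le4\big(Z_W+\norm{g-f_\star}_2\big)\norm\Delta_{(\alpha)}+4\alpha\norm g_\B^2 .
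\]
Hence $\norm\Delta_2\le C(Z_W+\norm{g-f_\star}_2+\sqrt\alpha\norm g_\B)$. The
bound on $Z_W$ and the triangle inequality give the claim.

\paragraph{The constrained estimate.}
Take $g=f_\star$ and $\Delta:=\fh_U-f_\star$. Then
$P_n\Delta^2\le2P_n(W\Delta)$ and $\norm\Delta_\B\le2$. By \eqref{eq:iso},
$\frac12\norm\Delta_{(\alpha)}^2\le2Z_W\norm\Delta_{(\alpha)}+4\alpha$, so
$\norm\Delta_2\le C(Z_W+\sqrt\alpha)$. \qed

\subsection{Proof of Corollary~\ref{cor:rates}}

Let $L:=\max\{1,2/c\}$ with $c$ from Theorem~\ref{thm:upper}, and let
$t:=L\vartheta(n,\delta)$. If $t>1$, the trivial bound $2\kappa$ suffices.
Otherwise put $\alpha=t^2$. Then $N_\alpha^{1/\rho}=t^{a-1}$ and
\[
 \eta(\delta,n,\alpha)=t\,\big(nt^{q'+\gamma}\big)^{-1/q'}
 +t\cdot t^{a-2}(\delta n^{q-1})^{-1/q}\le 2t/L .
\]
Thus $N_\alpha^{1/\rho}\eta\le2t^a/L\le c$, and Theorem~\ref{thm:upper} applies
with $g=f_\star$. \qed

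\subsection{Proof of Theorem~\ref{thm:sobolev}}

The upper bounds in (iii) are Corollary~\ref{cor:rates}. For the lower bounds we
use the functions $\psi_{x,h}$, $\psi_j$, $\Psi_\omega$ and the constants
$C_1\ge1$, $c_\psi\le1$ of Lemma~\ref{lem:sobolev}. The grid has $N=k^d$ cells, and
$\theta\Psi_\omega\in U$ whenever $0\le\theta\le k^{-s}/C_1$. In (i) and (ii) the
signs $\omega$ are drawn uniformly. A lower bound on the averaged failure
probability then holds for some fixed $\omega$.

\subsubsection{Arbitrary estimates}

We apply the usual construction for weak moments \cite{DLLO} in each cell. Let
\[
 k:=\lfloor n^{1/(sq'+d)}\rfloor,\qquad p:=\frac N{4n}\le\frac14,\qquad
 \theta:=\min\{k^{-s}/C_1,\ p^{1/q'}/2\}\ge c\,n^{-1/(q'+\gamma)} .
\]
Let $J$ be an independent Bernoulli$(p)$ variable and
$Y:=\theta\Psi_\omega(X)J/p$. Then $f_\star=\theta\Psi_\omega$, and the conditional
$L^q$ norm of $\epsilon$ is at most $2\theta p^{-1/q'}\le1$.

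Call a cell \emph{seen} if it contains some $X_i$ with $J_i=1$. Each cell is seen
with probability at most $np/N=1/4$. So with probability at least $1/2$, at least
half of the cells are unseen. Reversing $\omega$ on all unseen cells then leaves
the data unchanged and moves $f_\star$ by at least $\sqrt2\,c_\psi\theta$. Every
estimate therefore has error at least $c_\psi\theta/\sqrt2$ with probability at
least $1/4$.

\subsubsection{Linear estimates}

Let $k:=\lceil n^{1/(q'(s+d/2))}\rceil$ and $\theta:=k^{-s}/C_1$. Both $\theta$ and
$\sqrt N\,n^{-1/q'}$ are of the order claimed in (ii). Fix $b\in(1/q,1)$. Take
$f_\star=\theta\Psi_\omega$ and $\epsilon_i=e_i\zeta_i$, where
\[
 \zeta_i:=c_b\,n^{1/q-b}\min\{1/\upsilon_i,\,n\}^b
\]
and the $\upsilon_i$ are uniform on $(0,1)$. All these variables are independent of
each other and of the design. We have $\E\zeta_i^q\le c_b^q\,bq/(bq-1)$, and we
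choose $c_b$ so that the right side equals one.

Put $Sf:=\sum_if(X_i)w_i$. Given the $X_i$ and $\zeta_i$, the error
\[
 D:=\theta\sum_j\omega_j(S\psi_j-\psi_j)+\sum_ie_i\zeta_iw_i
\]
is a Rademacher sum in $L^2(\pi)$. Its conditional second moment is
\[
 v:=\theta^2\sum_j\norm{S\psi_j-\psi_j}_2^2+\sum_i\zeta_i^2\norm{w_i}_2^2 ,
\]
and its conditional fourth moment is at most $3v^2$. By the Paley--Zygmund
inequality, $\norm D_2^2\ge v/2$ with conditional probability at least $1/12$.

Fix the design and let $A:=\sum_i\norm{w_i}_2$. The $\psi_j$ are bounded by one
and have disjoint supports, so $\sum_j\norm{S\psi_j}_2\le A$. Also
$\sum_j\norm{\psi_j}_2=c_\psi\sqrt N$. If $A\le c_\psi\sqrt N/2$, the triangle and
Cauchy--Schwarz inequalities give $v\ge c_\psi^2\theta^2/4$.

Suppose instead that $A>c_\psi\sqrt N/2$. Since
$\sum_{l\le n}l^{-b}\le n^{1-b}/(1-b)$, there is an $l\le n$ such that $l$ of the
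norms $\norm{w_i}_2$ are at least $(1-b)An^{b-1}l^{-b}$. With probability at least
$1-(1-1/l)^l\ge1/2$, one of these indices has $\upsilon_i\le1/l$. For that index,
$\zeta_i\norm{w_i}_2\ge c_b(1-b)An^{-1/q'}\ge c\theta$.

In both cases $\norm D_2\ge c\theta$ with probability at least $1/24>\delta$.

\subsubsection{The whole regularization path}

Let
\[
 p:=\frac{4\delta}n,\qquad M:=p^{-1/q}\ge\sqrt n,\qquad
 t:=\min\{1,(M/n)^{1/(2-a)}\}.
\]
Note that $M/n=(4\delta n^{q-1})^{-1/q}$. In view of (i), it suffices to find a law
in $\mathcal P_q$ and an event of probability greater than $\delta$ on which
$\fh_U$ and all $\fh_\alpha$ simultaneously have error at least $ct$. Set
$\tau:=c_2t$ and $\theta:=c_3\tau$, where $c_2,c_3\in(0,1/2]$ are small constants.

\paragraph{The regression function.}
Let $k:=\lceil\theta^{-1/s}\rceil$, so that $2^{-s}\theta\le k^{-s}\le\theta$. Fix
any $\omega$ and put $f_\star:=k^{-s}\Psi_\omega/C_1$. Then $f_\star\in U$ and
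$\norm{f_\star}_\infty\le\theta$. If $\norm{f-f_\star}_2\le c_1\theta$, then
\eqref{eq:bumps} gives
\[
 C_1k^{-s}\norm f_\B\ge\langle f,\Psi_\omega\rangle
 \ge k^{-s}\big(c_\psi^2/C_1-2^sc_1\big).
\]
So there is a constant $c_1\in(0,1]$, independent of $c_2$ and $c_3$, with
\begin{equation}\label{eq:osc}
 \norm{f-f_\star}_2\le c_1\theta\quad\Longrightarrow\quad\norm f_\B\ge c_1 .
\end{equation}

\paragraph{The noise and the event.}
Let $\epsilon$ be independent of $X$, equal to $\pm M$ with probability $p/2$ each
and zero otherwise. Exactly one $\epsilon_i$ is nonzero with probability at least
$4\delta(1-4\delta)\ge3\delta$. Say it is $\epsilon_1$. Daniels' theorem
\cite{Daniels} states that the empirical distribution function $G$ of independent
uniform variables satisfies $G(v)\le2v$ for all $v$ with probability $1/2$. Apply
it, given $X_1$, to the uniform variables
$\pi\{x:|x-X_1|_\infty\le|X_i-X_1|_\infty\}$, $i\ne1$. With conditional probability
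at least $1/2$,
\begin{equation}\label{eq:count}
 \#\{i\ne1:|X_i-X_1|_\infty\le h/2\}\le2nh^d\qquad\text{for all }h>0 .
\end{equation}
This defines an event of probability at least $3\delta/2$. We treat
$\epsilon_1=M$; for the other sign, replace $g$ by $-g$ below.

\paragraph{Bounding the norm.}
Let $\fh$ be $\fh_U$ or any $\fh_\alpha$, and let $R:=\norm\fh_\B$. In each case
$\fh$ minimizes $\Rh$ over the ball of radius $R$. Put $h_0:=(4n)^{-1/d}$. By
\eqref{eq:count}, the function $f_\star+\epsilon_1\psi_{X_1,h_0}$ interpolates the
data. No $\fh_\alpha$ has a larger norm than an interpolant, and $\fh_U$ has norm at
most one. Hence
\begin{equation}\label{eq:R}
 R\le2C_1Mh_0^{d/r-s}.
\end{equation}

\paragraph{A better competitor.}
Suppose that $\norm{\fh-f_\star}_2\le c_1\theta$. Then $R\ge c_1$ by
\eqref{eq:osc}, and $\norm\fh_2\le2\theta$. For $c_2\le c_1/C_1$, define
$h\in(0,1]$ by $h^{s-d/r+d/2}=C_1\tau/R$, and set
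\[
 K:=\frac R{C_1}h^{s-d/r}=\tau^a\Big(\frac R{C_1}\Big)^{1-a},\qquad
 g:=K\psi_{X_1,h}.
\]
Then $\norm g_\B\le R$ and $K^2h^d=\tau^2$. By \eqref{eq:R} and the identity
$(s-d/r)(1-a)=ad/2$,
\[
 K\le2M\big(\tau\sqrt n/M\big)^a\le2Mc_2^a\le M/2\le Y_1
\]
for small $c_2$. Therefore $(Y_1-K)^2\le Y_1^2-Y_1K$, and \eqref{eq:count} gives
\[
 n\Rh(g)\le Y_1^2-Y_1K+2n\theta^2+4nK^2h^d\le Y_1^2-Y_1K+6n\tau^2 .
\]
On the other hand, \eqref{EMB} gives
$|\fh(X_1)|\le\kappa(2c_3\tau)^aR^{1-a}\le K/4$ for small $c_3$. Thus
$n\Rh(\fh)\ge Y_1^2-Y_1K/2$. Using $Y_1\ge M/2$ and $M/n\ge t^{2-a}$, we get
\[
 \Rh(\fh)-\Rh(g)\ge\frac{MK}{4n}-6\tau^2
 \ge\tau^2\Big(\tfrac14c_2^{a-2}(c_1/C_1)^{1-a}-6\Big)>0
\]
for small $c_2$. This contradicts the minimality of $\fh$. Hence
$\norm{\fh-f_\star}_2>c_1c_2c_3t$. \qed

\subsection{Proof of Theorem~\ref{thm:universal}}

\subsubsection{A robust estimate}

Let $z:=n^{-1/(q'+\gamma)}$. Take a $z$-net $F\subset U$ in $L^2(\pi)$ with
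$\log|F|\le Cz^{-\gamma}$. Let $\mathcal D$ be the set of nonzero differences of
elements of $F$, normalized in $L^2(\pi)$. For $\varphi\in\mathcal D$, the variable
$Y\varphi(X)$ has mean $\langle f_\star,\varphi\rangle$ and $L^q$ norm at most
$\kappa+1$.

For a variable with bounded $L^q$ norm and $1\le y\le cn$, the median-of-means
estimate has error at most $C(y/n)^{1/q'}$ with probability at least $1-2e^{-y}$
\cite[Lemma~2]{BCL}. By a union bound, for fixed $\delta$ and large $n$ there are
estimates $\hat\mu_\varphi$ whose errors are all at most
$\xi=O((z^{-\gamma}/n)^{1/q'})=O(z)$ with confidence $1-\delta$. Let
$\tilde f\in F$ minimize
$\max_\varphi|\hat\mu_\varphi-\langle f,\varphi\rangle|$, and let $f_0\in F$ be
closest to $f_\star$. The criterion is at most $\xi+z$ at $f_0$, hence also at
$\tilde f$. Testing in the direction of $\tilde f-f_0$ gives
$\norm{\tilde f-f_0}_2\le2(\xi+z)$. This proves (i).

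\subsubsection{Entropy forces the local envelope to grow}

Choose $b\in(a,1)$ with $\beta>1/(q'(2-b))$. Let $\rho_b$ and $\gamma_b$ be the
exponents that \eqref{eq:exp} associates to $(b,u)$. Then $\gamma_b<\gamma$. Define
\[
 A_j:=\{x:\ \Phi_x(2^{-j})-\Phi_x(2^{-j-1})>2^{-jb}\},\qquad j\ge1 .
\]
We claim that $\sum_j\pi(A_j)=\infty$.

Suppose not. Then almost every $x$ lies in finitely many $A_j$. By \eqref{CON} and
telescoping, $\Phi_x(2^{-j})\le2^{-jb}/(1-2^{-b})$ for all large $j$. Since
$\Phi_x$ is bounded and nondecreasing, $K(x):=\sup_{t>0}t^{-b}\Phi_x(t)$ is finite
almost everywhere. By symmetry and homogeneity,
\begin{equation}\label{eq:pointemb}
 |f(x)|\le K(x)\norm f_2^b\norm f_\B^{1-b}\qquad\text{for all }f\in\B .
\end{equation}

We localize the entropy as in \cite{YB}. Fix $L\ge1$ with
$C_0L^{-\gamma}\le c_0/2$. For small $z$, \eqref{ENT} and the pigeonhole principle
yield a set $F\subset U$ that is $z$-separated in $L^1(\pi)$, has $L^2(\pi)$
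diameter at most $2Lz$, and satisfies $\log|F|\ge c_0z^{-\gamma}/2$. Differences of
elements of $F$ lie in $2U_{Lz}$.

Choose $K_0$, independent of $z$, so that $G:=\{K\le K_0\}$ satisfies
$\pi(G^c)^{1/2}\le1/(4L)$. By Cauchy--Schwarz, distinct $f,g\in F$ satisfy
\[
 z/2\le P(|f-g|1_G)\le2Lz .
\]
Draw $k$ independent points from $\pi$. By \eqref{eq:pointemb},
Lemma~\ref{lem:split} applies with exponent $b$ and constant $K_0$ to the points
that fall in $G$. Together with symmetrization and contraction, it gives
\[
 \E\sup_{f\in2U_{Lz}}\big|(P_k-P)(|f|1_G)\big|\le Cz^bk^{-1/\rho_b}.
\]
The right side is at most $z/4$ for some $k\le Cz^{-\gamma_b}$. So there are points
$x_1,\dots,x_k$ for which the vectors $(f(x_i)1_G(x_i))_{i\le k}$, $f\in F$, have
mutual distances between $z/4$ and $(2L+1)z$ in the norm $|\cdot|_1/k$. A volume
comparison gives $|F|\le(16L+9)^k$. Hence $z^{-\gamma}\le Cz^{-\gamma_b}$ for all
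small $z$, which is false. This proves the claim.

\subsubsection{One outlier exploits the envelope}

By the claim, $w:=\pi(A_j)\ge j^{-2}$ for infinitely many $j$. For such $j$ let
\[
 \tau:=2^{-j},\qquad n:=\big\lfloor(\tau^{b-2}/(3j^2))^{q'}\big\rfloor,\qquad
 M:=(nw)^{1/q}.
\]
For large $j$ we have $nw\ge1$, $M\ge2\kappa$ and
$M/n=w^{1/q}n^{-1/q'}\ge3\tau^{2-b}$.

Take $f_\star=0$. Given $X\in A_j$, let $\epsilon=\pm M$ with probability
$1/(2nw)$ each. In all other cases let $\epsilon=0$. This law belongs to
$\mathcal P_q$, and $\P[\epsilon\ne0]=1/n$. With probability at least $1/e$, exactly
one $\epsilon_i$ is nonzero. We condition on this event, and by symmetry suppose
that $\epsilon_1=M$.

Since $X_1\in A_j$, some $g\in U_\tau$ satisfies
$g(X_1)>\Phi_{X_1}(\tau/2)+\tau^b$. We take the first such $g$ in a sequence that
is uniformly dense in $U_\tau$, so that $g$ depends measurably on $X_1$ alone. The
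other design points are conditionally independent of $X_1$, with density at most
$n/(n-1)$ with respect to $\pi$. By Markov's inequality,
$\sum_{i\ne1}g(X_i)^2\le2n\tau^2$ with conditional probability at least $1/2$. In
that case every $f\in U_{\tau/2}$ satisfies
\begin{align*}
 n\big(\Rh(f)-\Rh(g)\big)
 &\ge\big(g(X_1)-f(X_1)\big)\big(2M-g(X_1)-f(X_1)\big)-2n\tau^2\\
 &\ge M\tau^b-2n\tau^2>0 .
\end{align*}
Therefore $\norm{\fh_U}_2>\tau/2$ with probability at least $1/(2e)>1/6$. Finally,
$\log n\sim q'(2-b)\log(1/\tau)$, so $\tau/2\ge n^{-\beta}$ for large $j$. \qed

\section{Concentration bounds}\label{app:conc}

\subsection{The critical exponent}

\begin{lemma}\label{lem:split}
Assume \eqref{TYP}, and suppose that the inequality in \eqref{EMB} holds at the
points $x_1,\dots,x_k$. Then for all $t>0$ and $m\in\mathbb R^k$,
\[
 \E\sup_{f\in U_t}\Big|\sum_ie_im_if(x_i)\Big|\le\kappa(1+T)\,t^a\,|m|_{\rho'} .
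\]
\end{lemma}

\begin{proof}
We may assume that all $m_i\ne0$ and that the numbers $w_i:=|m_i|^{\rho'}$ sum to
one. Put $\lambda_i:=t\,w_i^{1/2-1/u}$. By \eqref{EMB} and the weighted inequality
of arithmetic and geometric means,
\[
 |f(x_i)|\le\kappa\big(\lambda_i^{a-1}\norm f_2\big)^a
 \big(\lambda_i^a\norm f_\B\big)^{1-a}
 \le\kappa\lambda_i^{a-1}\norm f_2+\kappa\lambda_i^a\norm f_\B .
\]
Apply the Hahn--Banach theorem to the subspace $\{(f,f):f\in\B\}$ of
$L^2(\pi)\oplus\B$. It gives $g_i\in L^2(\pi)$ and $\ell_i\in\B^*$ with
\[
 f(x_i)=\langle g_i,f\rangle+\ell_i(f),\qquad
 \norm{g_i}_2\le\kappa\lambda_i^{a-1},\qquad\norm{\ell_i}_{\B^*}\le\kappa\lambda_i^a .
\]
Since $1/\rho'=1-a/2-(1-a)/u$, we have
\[
 |m_i|\lambda_i^{a-1}=t^{a-1}w_i^{1/2},\qquad |m_i|\lambda_i^a=t^aw_i^{1/u'} .
\]
By orthogonality of the signs and by \eqref{TYP}, the expectation in the lemma is
at most
\[
 t\,\E\Big\lVert\sum_ie_im_ig_i\Big\rVert_2+\E\Big\lVert\sum_ie_im_i\ell_i\Big\rVert_{\B^*}
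 \le\kappa t^a+T\kappa t^a. \qedhere
\]
\end{proof}

\subsection{Uniform entropy}

\begin{lemma}\label{lem:entropy}
Assume \eqref{TYP} and \eqref{EMB}. For every probability measure $\mu$ and all
$t,z>0$,
\[
 H(U_t,L^2(\mu),z)\le C(t^a/z)^\rho,\qquad H(U,L^2(\mu),z)\le Cz^{-\gamma}.
\]
\end{lemma}

\begin{proof}
If $U_t$ $z$-shatters $k$ points, in the sense of Lemma~\ref{lem:rv}, then
$\E\sup_{f\in U_t}\sum_ie_if(x_i)\ge kz/2$ at these points. Lemma~\ref{lem:split}
with unit weights gives $k\le(Ct^a/z)^\rho$. The first bound follows from
Lemma~\ref{lem:rv}.

For $f\in U$, the set $\{g\in U:\norm{g-f}_2\le t\}$ is contained in $f+2U_t$. By
the first bound and $(t^{a-1})^\rho=t^{-\gamma}$, it is covered by
$\exp(Ct^{-\gamma})$ balls of $L^2(\mu)$ radius $t/2$ with centres in $U$. Apply
this with $\mu=\pi$ at $t=\kappa,\kappa/2,\kappa/4,\dots$ and sum the geometric
series. This covers $U$ by $\exp(Cz^{-\gamma})$ balls of $L^2(\pi)$ radius $z$ with
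centres in $U$. One more application, with $t=z$ and the given $\mu$, proves the
second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:type}}

Normalize $|m|_q=1$ and recall that $t^a=tN^{1/\rho}$. If $q'\ge\rho$, then
$|m|_{\rho'}\le1$ and Lemma~\ref{lem:split} applies. So let $q'<\rho$. By
Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:profile}
 H(U_t,L^2(\mu),z)\le CN\min\{(t/z)^\gamma,(t/z)^\rho\}.
\end{equation}

\paragraph{The case $q=2$.}
Here $\gamma<2<\rho$. Dudley's bound with $\mu=\sum_im_i^2\delta_{x_i}$ controls the
expectation by $C\int_0^\infty H(U_t,L^2(\mu),z)^{1/2}\,dz\le Ct\sqrt N$.

\paragraph{The case $q<2$.}
Fix $\beta$ with $\max\{2,\gamma\}<\beta<q'$. As $\gamma<\beta<\rho$, the right side
of \eqref{eq:profile} is at most $CN(t/z)^\beta$ for all $z$. For any $k$ points,
Dudley's bound truncated at $z_0:=t(N/k)^{1/\beta}$ gives
\begin{equation}\label{eq:block}
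 \E\sup_{f\in U_t}\Big|\sum_{i=1}^ke_if(x_i)\Big|
 \le Ckz_0+C\sqrt{kN}\int_{z_0}^\infty(t/z)^{\beta/2}\,dz
 \le Ckt\,(N/k)^{1/\beta}.
\end{equation}
Order the $|m_i|$ decreasingly and let $k_0:=\lceil N\rceil\le2N$. By
Lemma~\ref{lem:split} and H\"older's inequality, the indices $i\le k_0$ contribute
at most
\[
 CtN^{1/\rho}k_0^{1/\rho'-1/q}\le CtN^{1/q'} .
\]
Split the other indices into blocks $(k,2k]$ with $k=2^jk_0$, $j\ge0$, padding with
zero weights if necessary. On such a block $|m_i|\le k^{-1/q}$. By contraction and
\eqref{eq:block}, the block contributes at most
\[
 Ck^{1/q'}t\,(N/k)^{1/\beta}=CtN^{1/q'}(k/N)^{1/q'-1/\beta}.
\]
Since $1/q'<1/\beta$, these terms sum to at most $CtN^{1/q'}$. \qed

\subsection{Proof of Corollary~\ref{cor:conf}}

Let $t=\sqrt\alpha$ and $N=N_\alpha$. We have $V\subset t^{-1}U_t$, and \eqref{EMB}
gives $\norm f_\infty\le K:=\kappa N^{1/\rho}$ on $V$. Symmetrization,
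Proposition~\ref{prop:type} with $m_i=W_i$, and Jensen's inequality yield
\[
 \E Z_W\le C\big(N^{1/q'}+N^{1/\rho}\big)n^{-1/q'}(\E|W|^q)^{1/q}.
\]
For the deviations we use Yurinsky's martingale method as in \cite{deA}. Revealing
the pairs one at a time writes $Z_W-\E Z_W$ as a sum of martingale differences
$D_i$ with $|D_i|\le K(|W_i|+\E|W|)/n$. The von Bahr--Esseen inequality \cite{vBE},
valid for $1\le q\le2$, gives
\[
 \E|Z_W-\E Z_W|^q\le2\sum_i\E|D_i|^q\le8K^qn^{1-q}\,\E|W|^q .
\]
Markov's inequality proves the bound on $Z_W$ with confidence $1-\delta/2$.

The map $y\mapsto y^2$ is $2K$-Lipschitz on $[-K,K]$. So contraction and
Proposition~\ref{prop:type} give
$\E Z_0\le CK(N^{1/q'}+N^{1/\rho})n^{-1/q'}$. The martingale differences of $Z_0$
are bounded by $K^2/n$, and the same deviation argument and a union bound finish
the proof. \qed

\section{Miscellaneous results}\label{app:misc}

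A class $F$ \emph{$z$-shatters} $x_1,\dots,x_k$ if there are levels $y_i$ such that,
for every $I\subset\{1,\dots,k\}$, some $f\in F$ has $f(x_i)\ge y_i+z$ for $i\in I$
and $f(x_i)\le y_i$ for $i\notin I$. Let $v(F,z)$ be the largest such $k$.

\begin{lemma}[Consequence of \cite{RV}]\label{lem:rv}
Let $\rho\ge2$. If $v(F,z)\le(A/z)^\rho$ for all $z>0$, then
$H(F,L^2(\mu),z)\le C_\rho(A/z)^\rho$ for all $z>0$ and all probability measures
$\mu$.
\end{lemma}

\begin{proof}
Theorem~1.3 of \cite{RV} states the following. If $v(F,2z)\le v(F,z)/2$ for all
$z$, then every subset of $F$ that is $z$-separated in $L^2(\mu)$, for a finitely
supported $\mu$, has logarithmic cardinality at most $Cv(F,cz)$.

To meet the hypothesis, adjoin a copy of $\mathbb N$ to the domain and extend each
$f\in F$ in all possible ways with $f(j)\in\{0,Aj^{-1/\rho}\}$. The enlarged class
has shattering dimension between $\lfloor(A/z)^\rho\rfloor$ and
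$2\lfloor(A/z)^\rho\rfloor$, so the theorem applies to it. For general $\mu$, a
finite $z$-separated set is $z/2$-separated for some empirical measure, by the law
of large numbers.
\end{proof}

Fix a smooth $\psi$ supported in $(-\frac12,\frac12)^d$, orthogonal to all
polynomials of degree at most $s$, with $\psi(0)=\norm\psi_\infty=1$. A suitably
translated and rescaled derivative of a test function has these properties. Let
$c_\psi:=\norm\psi_{L^2(\mathbb R^d)}$ and $\psi_{x,h}:=\psi((\cdot-x)/h)$. Divide
$[0,1]^d$ into $N=k^d$ equal cubes with centres $x_j$. Put $\psi_j:=\psi_{x_j,1/k}$
and $\Psi_\omega:=\sum_j\omega_j\psi_j$ for $\omega\in\{\pm1\}^N$, so that
$\norm{\Psi_\omega}_2=c_\psi$.

\begin{lemma}[Sobolev spaces]\label{lem:sobolev}
Let $\B=W^{s,r}$ with $2\le r\le\infty$ and $s>d/r$, and let $\pi$ be uniform. Then
\eqref{TYP}, \eqref{EMB}, \eqref{ENT} and \eqref{CON} hold with the exponents
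\eqref{eq:sobexp}. Moreover, there is $C_1\ge1$ such that for all $x\in[0,1]^d$,
$h\in(0,1]$, $k\ge1$, $\omega$ and $f\in\B$,
\begin{equation}\label{eq:bumps}
 \norm{\psi_{x,h}}_\B\le C_1h^{d/r-s},\qquad
 \norm{\Psi_\omega}_\B\le C_1k^s,\qquad
 |\langle f,\Psi_\omega\rangle|\le C_1k^{-s}\norm f_\B .
\end{equation}
\end{lemma}

\begin{proof}
For $r<\infty$, $\B$ is isomorphic to a closed subspace of an $L^r$ space. Its dual
is a quotient of $L^{r'}$ and so has type $r'$ \cite{LT}. For $r=\infty$,
\eqref{TYP} is trivial.

Let $I$ be a cube of side $h$. By the Bramble--Hilbert lemma \cite{DS}, the Sobolev
embedding and scaling, there is a polynomial $p_I$ of degree less than $s$ with
\[
 \norm{f-p_I}_{L^r(I)}+h^{d/r}\norm{f-p_I}_{L^\infty(I)}\le Ch^s|f|_{W^{s,r}(I)} .
\]
Equivalence of norms on polynomials then gives
$|f(x)|\le C(h^{-d/2}\norm f_2+h^{s-d/r}\norm f_\B)$ for all $h\in(0,1]$. Optimizing
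in $h$ proves \eqref{EMB}, which implies \eqref{CON}.

Subtracting $p_I$ on each grid cube and applying H\"older's inequality proves the
third bound in \eqref{eq:bumps}. The first two follow by differentiation for
integer $s$, and by interpolation between neighbouring integers otherwise. The upper
bound in \eqref{ENT} is Lemma~\ref{lem:entropy}. The lower bound follows from the
Varshamov--Gilbert bound applied to the functions $k^{-s}\Psi_\omega/C_1\in U$.
\end{proof}

\end{document}
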